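# Why conditional relative effect measures are transportable: a universality theorem for rare outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses that carry a treatment effect from a randomized trial to a target population often assume that the conditional risk ratio is the same in both. Existing derivations of this assumption rely on particular models of how the outcome is produced. Here, we show that it holds approximately under every outcome mechanism with bounded risk ratios, provided that the populations differ only slightly in each of arbitrarily many imperfectly measured causes. If the outcome has probability $p$ and the setting of the trial accounts for a share of order $\varepsilon$ of the variation in each cause, the mean squared error of the transported conditional ratio is at most of order $\varepsilon\sqrt{\log(2/p)}$. This order is sharp, and no effect measure improves on it. For the conditional difference the sharp order is $\varepsilon\log(2/p)$. For rare outcomes there is therefore a regime in which baseline risks can differ by unbounded factors while the conditional ratio transports, whatever the mechanism. Any measure with this property must agree with the ratio at low risks, and the marginal ratio does not have it. For systematic selection into the trial, we obtain a bound that does not depend on $p$.

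## 1 Introduction

Extending inferences from a trial to a target population requires some feature of the outcome distribution to be shared by the two. Dahabreh et al. (2024) and Wang et al. (2024) take that feature to be the conditional risk ratio, and the latter construct efficient estimators under this condition. The approach has since been developed for general effect measures (Boughdiri et al., 2025), external comparators (Ung et al., 2026) and failure-time outcomes (Robertson et al., 2026). In all of this work the condition is assumed.

Its support is mainly empirical (Deeks, 2002; Spiegelman and VanderWeele, 2017). Poole et al. (2015) questioned that evidence, because homogeneity tests have different power on different scales. Theoretical derivations postulate a mechanism, such as a multistage process (Siemiatycki and Thomas, 1981), a switch acting independently of background risk (Huitfeldt et al., 2018; Cinelli and Pearl, 2021), or a log-linear model for unmeasured causes (Wang et al., 2024, Appendix A). Without such a model, differences in baseline risk alone can change the conditional ratio (Xu et al., 2026). We know of no result that explains why the ratio should be favored when nothing is known about how treatment and the other causes combine.

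Here, we give such a result. We let the risk be an arbitrary function of any number of causes, and restrict instead how the populations differ. We consider two scenarios: (1) the trial takes place in a randomly drawn setting that perturbs each cause slightly, and (2) selection into the trial depends systematically on the causes. In the first, we prove a bound that holds for all mechanisms, determine its exact order, and show that the ratio is optimal among effect measures up to a constant factor. In the second, we prove a bound that holds however rare the outcome is.

The arguments start from the case-only principle, by which multiplicative interaction is a property of the distribution of causes among cases (Piegorsch et al., 1994). The main step is an inequality for that distribution that does not depend on the number of causes. It builds on contraction inequalities of Beckner (1975) and Liskevich and Perelmuter (1995). Random differences between populations are modeled, in another way, by Rothenhäusler and Bühlmann (2023).

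## 2 A trial conducted in a randomly drawn setting

We first consider a target population spread over many settings, such as regions or health systems, and a trial conducted in one of them.

### 2.1 Data and estimands

Let $X$ be the covariates and $Y^a$ the binary counterfactual outcome under treatment $a\in\{0,1\}$. Let $S=1$ indicate the trial and $S=0$ the target population. With $0/0=0$, define
$$
\mu_{s,a}(x)=\mathrm E[Y^a\mid X=x,S=s],\qquad r_s=\mu_{s,1}/\mu_{s,0},
$$
$$
p=\mathrm E[Y^0\mid S=0]\in(0,1/2],\qquad \Lambda=\log(2/p),\qquad \phi=\mathrm E[Y^1\mid S=0]/p .
$$
Condition (A4) of Wang et al. (2024) states that $r_1=r_0$. Their remaining conditions identify $\mu_{1,0}$, $\mu_{1,1}$ and $\mu_{0,0}$, and their estimator of $\phi$ targets
$$
\phi_1=\mathrm E[r_1(X)\mu_{0,0}(X)\mid S=0]/p .
$$
We do not assume (A4). We study the error made by using it, which does not shrink with the sample size.

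Each effect measure yields a *transport rule*, a measurable function $\Gamma$ that predicts $\mu_{0,1}$ by $\widetilde\mu=\Gamma(\mu_{1,0},\mu_{1,1},\mu_{0,0})$. The ratio and the difference give
$$
\widetilde\mu_{\rm ratio}=\mu_{0,0}\,\mu_{1,1}/\mu_{1,0},\qquad \widetilde\mu_{\rm diff}=(\mu_{0,0}+\mu_{1,1}-\mu_{1,0})_+ .
$$
The error of a rule is
$$
\mathcal E_\Gamma=\frac1p\,\mathrm E\left[\frac{\{\widetilde\mu(X)-\mu_{0,1}(X)\}^2}{\mu_{0,0}(X)}\right].
$$
Unless stated otherwise, expectations are over the target population and the draw of the trial's setting. In particular, $\mathcal E_{\rm ratio}$ is the mean of $(r_1-r_0)^2$ among the untreated cases of the target population. By the Cauchy–Schwarz inequality,
$$
\mathrm E|\widetilde\mu(X)-\mu_{0,1}(X)|\le p\,\mathcal E_\Gamma^{1/2},\qquad \mathrm E(\phi_1-\phi)^2\le\mathcal E_{\rm ratio}. \tag{1}
$$

### 2.2 Transportability analysis

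Let $U$ denote the causes of the outcome and $D$ an individual's setting. All variables take values in standard Borel spaces. We use the following conditions.

*(M1) Common mechanism:* $\mathrm E[Y^a\mid U,X,D]=f_a(U)$ for measurable functions $0\le f_1\le f_0\le1$.

*(M2) Random setting:* $D$ is independent of $X$ in the target population. The trial takes place in one setting $D'$, an independent copy of $D$, and enrollment there depends only on $X$. Thus
$$
\mu_{0,a}(x)=\mathrm E[f_a(U)\mid X=x],\qquad \mu_{1,a}(x)=\mathrm E[f_a(U)\mid X=x,D=D'].
$$

We call $(f_0,f_1)$ the *mechanism*. It may be deterministic and discontinuous, with interactions of every order. The requirement $f_1\le f_0$ has the same meaning on every scale, and Remark 1 relaxes it. We also need one of two conditions, each stating that the setting has a small influence on each cause.

*(W1) Independent causes:* $(X,D,U)$ consists of $N$ independent blocks $(X_i,D_i,U_i)$. In each block, the law of $U_i$ given $(X_i,D_i)$ depends only on a summary $W_i=w_i(X_i,D_i)$. With $W_i'=w_i(X_i,D_i')$, the law of $(U_i,W_i')$ has a density in $[1-\varepsilon,1+\varepsilon]$ with respect to the law of $(U_i,W_i)$.

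*(W2) Correlated Gaussian causes:* $U=X+D+V$ for independent centered Gaussian vectors in $\mathbb R^N$, whose covariance matrices satisfy $\Sigma_D\preceq\varepsilon\Sigma_X$ and $\Sigma_D\preceq\varepsilon\Sigma_V$.

To interpret (W1), let $U_i=X_i+D_i+V_i$ have independent scalar terms, with $\mathrm ED_i=0$ and $|D_i|\le\delta\le1$, and let $W_i=X_i+D_i$. Suppose that the densities $g_X$ and $g_V$ are positive and satisfy $|g'|,|g''|\le g$, as the logistic density does. The two joint densities at $(u,w)$ are
$$
\mathrm E[g_X(w-D_i)]\,g_V(u-w)\quad\text{and}\quad \mathrm E[g_X(w-D_i')\,g_V(u-w+D_i'-D_i)].
$$
The linear terms of their Taylor expansions have mean zero, so both equal $g_X(w)g_V(u-w)\{1+O(\delta^2)\}$ uniformly. Hence (W1) holds with $\varepsilon=O(\delta^2)$, the order of the between-setting variance.

Discrete causes can be formed by thresholding within $f_a$. Blocks that the setting does not affect satisfy (W1) with $\varepsilon=0$, whether or not they are measured. Because $N$ is unrestricted, the two conditional laws of $U$ given $X$ can be nearly mutually singular. A sensitivity analysis that bounds their likelihood ratio would then be uninformative.

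Our main result is proved in Appendix A.

**Theorem 1.** *Suppose that (M1), (M2) and either (W1) or (W2) hold. Then, for every $N$ and every mechanism,*
$$
\mathrm E(\phi_1-\phi)^2\ \le\ \mathcal E_{\rm ratio}\ \le\ 5\,\varepsilon\sqrt{\log(2/p)} .
$$

The reason is as follows. The conditional risk ratio can be read as the probability that a case is not preventable by treatment, so it is the best predictor of that label among cases. Transporting the ratio amounts to evaluating this predictor in another setting than the case's own. The exchange can alter absolute risk greatly. We show that it barely alters the joint law of the label and the predictor's input among cases. The predictor thus remains nearly optimal, and so it must be close to the optimal one.

**Remark 1.** If $r_-f_0\le f_1\le r_+f_0$, applying the theorem to $f_0$ and $(f_1-r_-f_0)/(r_+-r_-)$ multiplies the bound by $(r_+-r_-)^2$. With no restriction on $f_1/f_0$, the theorem applies to $(f_0+f_1)/2$ and $f_1/2$. It then bounds the mean squared error of $r_1/(1+r_1)$, with the average of the two risks in place of the baseline risk. This last bound does not control $\phi_1$.

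### 2.3 Sharpness

For exact comparisons we use the following benchmark model. Let $X,D,V$ be independent standard Gaussian vectors in $\mathbb R^N$, and set
$$
W=e^{-h}X+\sqrt{1-e^{-2h}}\,D,\qquad U=e^{-t}W+\sqrt{1-e^{-2t}}\,V. \tag{2}
$$
We take $0<h\le1$ and $t\in[t_0,t_1]$, where $0<t_0<t_1$ are fixed. The covariates explain a share $e^{-2(t+h)}$ of the variance of each cause, and the setting explains a share of order $h$. After rescaling, (2) satisfies (W2) with $\varepsilon$ of order $h$.

Below, $\sup$ ranges over all $N$ and all mechanisms with $\mathrm Ef_0(U)=p$. The symbol $\asymp$ denotes equality up to constants depending only on $(t_0,t_1)$, for all $h\in(0,1]$ and all $p$ below a threshold depending only on $(t_0,t_1)$. The next result is proved in Appendix B.

**Theorem 2.** *In model (2):*

*(i) For every $t\in[t_0,t_1]$, $\ \sup\mathcal E_{\rm ratio}\asymp\min\{1,h\sqrt\Lambda\}$.*

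*(ii) Every mechanism satisfies $\int_{t_0}^{t_1}\mathcal E_{\rm ratio}\,dt\le h/4+40h^2\Lambda/t_0$, and*
$$
\sup\int_{t_0}^{t_1}\mathcal E_{\rm ratio}\,dt\asymp\min\{1,h+h^2\Lambda\}.
$$

Thus, as $p\to0$, condition (A4) holds in the limit uniformly over mechanisms if and only if $h\sqrt\Lambda\to0$. Part (ii) shows that the worst mechanisms in part (i) must be tuned to the quality of the covariates. Averaged over that quality, the error is $O(h)$ whenever $h\le1/\Lambda$, with no cost for the rarity of the outcome.

### 2.4 Other effect measures

The difference behaves otherwise. The first part of the next theorem applies to each mechanism separately. The proof is in Appendix C.

**Theorem 3.** *In model (2):*

*(i) Suppose that a set $\mathcal H$ of covariate values, with $\Pr[X\in\mathcal H]\le\pi\le1/16$, accounts for at least half of $\mathrm E[\mu_{0,0}(X)-\mu_{0,1}(X)]$. Then, for a universal constant $c>0$,*
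$$
\mathcal E_{\rm diff}\ \ge\ \Big\{p^{-1}\mathrm E|\widetilde\mu_{\rm diff}(X)-\mu_{0,1}(X)|\Big\}^2\ \ge\ c\,(1-\phi)^2\min\{1,h\log(1/\pi)\}.
$$

*(ii) $\sup\mathcal E_{\rm diff}\asymp\min\{1,h\Lambda\}$.*

Theorems 2 and 3 answer, within this model, the question of Poole et al. (2015). Take any mechanism for which $\phi$ is bounded away from one and the prevented events are concentrated in an identifiable group, in the sense that $\pi\le p^{\gamma}$ for a fixed $\gamma>0$. For $h\le1/\Lambda$, the error of the difference exceeds that of the ratio by a factor of order at least $\sqrt\Lambda$. If the concentration holds throughout $[t_0,t_1]$ and both errors are averaged over $t$, the factor is of order at least $\Lambda$. By (1), the ratio also has the smaller error on the absolute risk scale for small $p$.

We next compare the ratio with all other effect measures. The proof is in Appendix D.

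**Theorem 4.** *(i) Under (M1) and (M2), fix the law of $(X,D,U)$ and the function $f_0$. Every transport rule satisfies*
$$
\sup_{f_1}\mathcal E_\Gamma\ \ge\ \tfrac1{24}\sup_{f_1}\mathcal E_{\rm ratio}.
$$

*(ii) Suppose that $\Gamma(\lambda m)/\lambda\to\Gamma_0(m)$ as $\lambda\downarrow0$, locally uniformly on $\{m:0<m_2<m_1,\ m_3>0\}$, with $\Gamma_0$ continuous. In model (2), fix $t$ and let $h\to0$ and $h\Lambda\to\infty$. If $\sup\mathcal E_\Gamma\to0$, then $\Gamma_0(m)=m_2m_3/m_1$.*

In the regime
$$
\Lambda^{-1}\ll h\ll\Lambda^{-1/2}, \tag{3}
$$
the conditional ratio transports under every mechanism, although $\mu_{1,0}(X)/\mu_{0,0}(X)$ can tend to zero for almost all cases; see (D.1). Any fixed effect measure that shares this property and has a low-risk limit must agree with the ratio in that limit. The odds ratio does agree with it. The risk difference and the survival ratio do not.

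**Remark 2.** Conditioning on covariates is essential, even when their distribution is the same in both populations. Appendix D gives a mechanism with $\phi=1/2$ for which, in regime (3), the marginal risk ratio of the trial approaches $\{0,1\}$ in probability while $\phi_1\to1/2$.

## 3 Systematic selection into the trial

We now replace the random setting by a fixed difference between the populations, such as a tendency to enroll healthier patients. The causes may have any joint distribution. We assume the following.

*(S1) Common mechanism and measurement:* $\mathrm E[Y^a\mid U,X,S]=f_a(U)$ with $0\le f_1\le f_0\le1$, and the law of $X$ given $U$ does not depend on $S$.

*(S2) Selection on the causes:* the density of $U$ in the trial, relative to the target population, is proportional to $e^{\ell(u)}$.

*(S3) Estimable selection score:* there is a function $\widehat\ell$ such that, for every $u$,
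$$
\mathrm E[\widehat\ell(X)\mid U=u]=\ell(u),\qquad \log\mathrm E[e^{\ell(u)-\widehat\ell(X)}\mid U=u]\le\sigma^2/2 .
$$

The analyst need not know $\ell$ or $\widehat\ell$. The following bound is proved in Appendix E.

**Theorem 5.** *Under (S1) through (S3), $(\phi_1-\phi)^2\le\mathcal E_{\rm ratio}\le\sigma^2/4$ for every mechanism and every $p$.*

Condition (S3) covers two familiar situations. The first is measurement error. If $\ell(u)=\beta^\top u$ and $X$ equals $U$ plus independent $\mathcal N(0,\Sigma)$ noise, then $\widehat\ell(X)=\beta^\top X$ gives $\sigma^2=\beta^\top\Sigma\beta$.

The second is that the measured causes form a random subset of all causes, as in Altonji et al. (2005). Let $\ell(u)=\sum_i\ell_i(u_i)$ with $|\ell_i|\le c_i\le\omega$, and let each cause be measured independently with probability $\omega$. Then (S3) holds with
$$
\sigma^2=2\,\frac{1-\omega}{\omega}\sum_ic_i^2, \tag{4}
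$$
and the theorem bounds the error averaged over the measured subset. This bound can be small while $\sum_ic_i$ is arbitrarily large.

No such bound holds for the difference. Appendix E gives an example in which $\sigma\to0$ and $\mathcal E_{\rm diff}\to1/4$.

## 4 Discussion

Transportability of the conditional risk ratio is usually treated as a claim about biology. Our results show that an approximate version follows from the way populations differ and causes are measured. They also give a role to both words in "conditional relative effect measure": in regime (3), neither the conditional difference nor the marginal ratio transports under every mechanism.

The results have limitations. They say nothing useful when one strong unmeasured cause separates the populations. The advantage over the difference also requires that the covariates carry some information about the causes that are shifted. That advantage grows only logarithmically in $1/p$. Our constants are conservative, so at realistic prevalences Theorem 1 supports a choice of scale but does not give a tight sensitivity interval. The lower bounds in Theorems 2 and 3, and Theorem 4(ii), are proved only in the Gaussian model.

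Natural next steps are to find the exact constants, to estimate $\varepsilon$ from multicenter trials, and to obtain corresponding results for failure-time outcomes.

## Appendix A: Proof of Theorem 1

Throughout the appendices, $f_2=f_0-f_1$, and $q\in(1,2)$ is defined by $1-1/q=1/(2\Lambda)$. This choice of exponent is standard in hypercontractive arguments. Since $0\le f_j\le1$, concavity gives
$$
\|f_1\|_q+\|f_2\|_q\le(\mathrm Ef_1)^{1/q}+(\mathrm Ef_2)^{1/q}\le2(p/2)^{1/q}=\sqrt e\,p. \tag{A.1}
$$
Because $\mathcal E_{\rm ratio}\le1$ and $\Lambda>1$, we may assume $0<\varepsilon<1/5$. The case $\varepsilon=0$ follows by a limit.

### A.1 Reduction to an operator bound

Suppose that the law of $U$ given $(X,D)$ depends only on $W=w(X,D)$, and put $W'=w(X,D')$. Then $W$ and $W'$ are independent and identically distributed given $X$. Define
$$
Kg(w)=\mathrm E[g(U)\mid W=w],\qquad K'g(w)=\mathrm E[g(U)\mid W'=w].
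$$
Norms of these functions refer to the common law of $W$ and $W'$.

**Lemma A.1.** $\ p\,\mathcal E_{\rm ratio}\le\frac12\sum_{j=1}^2\|K'f_j-Kf_j\|_1$.

*Proof.* Put $G=Kf_1$, $H=Kf_2$, $F=G+H$ and $r=G/F$. Then $r_1(X)=r(W')$ and $\mu_{0,0}(X)=\mathrm E[F(W)\mid X]$. Moreover, $r_0(X)$ is the $F(W)$-weighted mean of $r(W)$ given $X$. Jensen's inequality, applied given $(X,W')$, yields
$$
p\,\mathcal E_{\rm ratio}\le\mathrm E\big[F(W)\{r(W')-r(W)\}^2\big].
$$
For every number $c$,
$$
F(c-r)^2=\{G(1-c)^2+Hc^2\}-\{G(1-r)^2+Hr^2\}.
$$
Evaluate this identity at $W$ with $c=r(W')$, and use $\mathrm E[Kf_j(W)\mid W']=K'f_j(W')$. The expectation above equals
$$
\mathrm E[(K'f_1-Kf_1)(1-r)^2]+\mathrm E[(K'f_2-Kf_2)\,r^2].
$$
Each difference $K'f_j-Kf_j$ has mean zero and is multiplied by a function with values in $[0,1]$. Each term is therefore at most half the corresponding $L^1$ norm. ∎

### A.2 Independent causes

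**Lemma A.2.** *Under (W1) with $\varepsilon<1$, for every $N$ and every $g\in L^q$,*
$$
\|K'g-Kg\|_q\le\sqrt{\frac{10}{q-1}}\ \log\Big(\frac1{1-\varepsilon}\Big)\,\|g\|_q .
$$

*Proof.* Let $K_i,K_i'$ be the operators of block $i$, so that $K=\bigotimes_iK_i$ and $K'=\bigotimes_iK_i'$. For complex $\zeta$, define
$$
K_i(\zeta)=K_i+\zeta(K_i'-K_i)/\varepsilon .
$$
We show that $K_i(\zeta)$ is a contraction between complex $L^q$ spaces for all $\zeta$ in a triangle that does not depend on $i$.

*Step 1: the points $\zeta=\pm1$.* Write the density in (W1) as $1+s_i$. The two laws have the same marginals, so $s_i(U_i,W_i)$ has mean zero given either argument. Hence $1\pm s_i/\varepsilon$ is the density of a probability law with those same marginals. The operator $K_i(\pm1)$ is conditional expectation under that law, and so is a contraction.

*Step 2: two non-real points.* Define $Jg(w)=\mathrm E[g(W_i)\mid W_i'=w]$. This is a reversible Markov operator, because $(W_i,W_i')$ is exchangeable, and $K_i'=JK_i$. With $Q=(I-J)/\varepsilon$, we have $K_i(\zeta)=(I-\zeta Q)K_i$. The resolvent
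$$
R=(I+Q)^{-1}=\frac{\varepsilon}{1+\varepsilon}\sum_{k\ge0}(1+\varepsilon)^{-k}J^k
$$
is again a reversible Markov operator. Since $K_i=RK_i(-1)$ and $QR=I-R$,
$$
K_i\Big(\frac{\xi-1}2\Big)=\Big\{\frac{1-\xi}2I+\frac{1+\xi}2R\Big\}K_i(-1)\qquad(\xi\in\mathbb C). \tag{A.2}
$$
Take $\xi=\pm\mathrm i\sqrt{q-1}$. The two-point inequality of Beckner (1975) states that, for complex $a,b$ and $q'=q/(q-1)$,
$$
\Big(\frac{|a+\xi b|^{q'}+|a-\xi b|^{q'}}2\Big)^{1/q'}\le\Big(\frac{|a+b|^q+|a-b|^q}2\Big)^{1/q}.
$$
Since $q\le q'$, it remains true with $q$ in place of $q'$.

Let $(W_i,W_i^*)$ be the exchangeable pair with transition operator $R$. For a complex function $g$, put $a=\{g(W_i^*)+g(W_i)\}/2$ and $b=\{g(W_i^*)-g(W_i)\}/2$. The operator in braces in (A.2) sends $g$ to $\mathrm E[a+\xi b\mid W_i]$. Exchanging the pair reverses the sign of $b$, so
$$
\mathrm E|a+\xi b|^q=\tfrac12\mathrm E\{|a+\xi b|^q+|a-\xi b|^q\}\le\tfrac12\mathrm E\{|a+b|^q+|a-b|^q\}=\|g\|_q^q .
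$$
By Jensen's inequality and Step 1, the operator (A.2) is a contraction.

*Step 3: all blocks together.* The operator norm of $K_i(\zeta)$ is convex in $\zeta$. It is therefore at most one on the triangle with vertices $1$ and $(-1\pm\mathrm i\sqrt{q-1})/2$. Applying the operators one block at a time and using Fubini's theorem shows that $K(\zeta)=\bigotimes_iK_i(\zeta)$ is a contraction on the same triangle.

For real $x\in[0,1)$, the triangle contains the disc with center $x$ and radius $(1-x)\sqrt{(q-1)/10}$. The function $K(\zeta)g$ is a polynomial in $\zeta$, so Cauchy's estimate gives
$$
\Big\|\frac{d}{dx}K(x)g\Big\|_q\le\sqrt{\frac{10}{q-1}}\,\frac{\|g\|_q}{1-x}.
$$
Integrate over $[0,\varepsilon]$, noting that $K(0)=K$ and $K(\varepsilon)=K'$. ∎

We have $q-1\ge1/(2\Lambda)$ and $\log\{1/(1-\varepsilon)\}\le5\varepsilon/4$. The two lemmas and (A.1) give
$$
\mathcal E_{\rm ratio}\le\tfrac12\sqrt{20e\Lambda}\cdot\tfrac54\varepsilon\le5\varepsilon\sqrt\Lambda ,
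$$
which proves the theorem under (W1).

### A.3 Gaussian causes

We use the theorem of Liskevich and Perelmuter (1995): a symmetric Markov semigroup $(T_s)$ extends to a holomorphic family of contractions of complex $L^q$ on the sector $|\arg s|<\vartheta=\arccos|1-2/q|$. For our $q$, $\cos\vartheta=1-1/\Lambda$, and so $\vartheta^2\ge2/\Lambda$.

**Lemma A.3.** *For such a semigroup on a probability space, a nonnegative $g\in L^q$, and $s,s'>0$, put $d=|\log(s'/s)|/\vartheta$. Then*
$$
\|T_{s'}g-T_sg\|_1\le d\,\|g\|_q,\qquad \big\|\sqrt{T_{s'}g}-\sqrt{T_sg}\big\|_2^2\le12\,d^2\|g\|_q .
$$

*Proof.* The function $\zeta\mapsto T_{s\exp(\vartheta\zeta)}g$ is holomorphic on the unit disc, with norm at most $\|g\|_q$. Its Taylor coefficients $c_k$ are real functions satisfying $\|c_k\|_1\le\|c_k\|_q\le\|g\|_q$. Integrating the bound on $c_1$ with respect to $\log s$ gives the first inequality.

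For the second, we follow the argument of Glaeser (1963). At almost every point, $P(y)=\sum_kc_ky^k$ converges and is nonnegative for all real $|y|<1$. Put $M=4c_0+\sum_{k\ge2}2^{2-k}|c_k|$, so that $\mathrm EM\le6\|g\|_q$. For $|y|\le1/2$,
$$
0\le P(y)\le c_0+c_1y+My^2 .
$$
Choosing $y=\pm\sqrt{c_0/M}$, or letting $y\to0$ if $c_0=0$, gives $|c_1|\le2\sqrt{c_0M}$. Hence $\sqrt{P(y)}\le\sqrt{c_0}+|y|\sqrt M$.

If $d\le1/2$, it follows that $\mathrm E(\sqrt{T_{s'}g}-\sqrt{T_sg})_+^2\le6d^2\|g\|_q$. Exchange $s$ and $s'$ and add the two bounds. If $d>1/2$, the trivial bound $2\|g\|_1$ suffices. ∎

In model (2), let $T_sg(x)=\mathrm Eg(e^{-s}x+\sqrt{1-e^{-2s}}\,V)$ be the Ornstein–Uhlenbeck semigroup. Then $K=T_t$ and $K'=T_{t+2h}$. Lemmas A.1 and A.3, with (A.1), give
$$
\mathcal E_{\rm ratio}\le\sqrt{e\Lambda/2}\;h/t. \tag{A.3}
$$

Under (W2), write
$$
X=\varepsilon^{-1/2}\Sigma_D^{1/2}Z_1+X'',\qquad D=\Sigma_D^{1/2}Z_2,\qquad V=\varepsilon^{-1/2}\Sigma_D^{1/2}Z_3+V'',
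$$
where the five vectors are independent and the $Z_j$ are standard Gaussian. Conditioning on $(Z_1,X'')$ in place of $X$, and on $Z_2$ in place of $D$, leaves the conditional risks unchanged. We obtain model (2) for $(Z_1,Z_2,Z_3)$, with an additional covariate $X''$ and the mechanism
$$
\widetilde f_a(u,x'')=\mathrm Ef_a\big(x''+\sqrt{1+2/\varepsilon}\,\Sigma_D^{1/2}u+V''\big).
$$
Here $e^{2h}=1+\varepsilon$ and $e^{2t}=(2+\varepsilon)/(1+\varepsilon)$, so $h/t\le\varepsilon/\log(3/2)$. The semigroup acting on $u$ alone is symmetric on the product space, so (A.3) still applies. It gives $\mathcal E_{\rm ratio}\le3\varepsilon\sqrt\Lambda$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

In model (2), the pairs $(X,D')$ and $(X,D)$ have the same law. From now on we write $D$ for the trial's setting, so that $\mu_{0,a}(X)=T_{t+h}f_a(X)$ and $\mu_{1,a}(X)=T_tf_a(W)$. The letter $c$ denotes positive constants depending at most on $(t_0,t_1)$.

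### B.1 Upper bounds

The upper bound in (i) follows from (A.3) and $\mathcal E_{\rm ratio}\le1$. For (ii), put $F_s=T_sf_0$, $\rho_s=T_sf_1/F_s$ and $v(s)=\mathrm E[F_s\rho_s^2]$. Expanding the square and conditioning on $W$ gives
$$
p\,\mathcal E_{\rm ratio}=v(t+h)-v(t+2h)+\mathrm E\big[F_{t+2h}(\rho_{t+2h}-\rho_t)^2\big]. \tag{B.1}
$$
By Jensen's inequality, $v$ is nonincreasing and $p\phi^2\le v\le p\phi$. The integral of $v(t+h)-v(t+2h)$ over $t$ is therefore at most $hp\phi(1-\phi)\le hp/4$. This telescoping step is the idea behind the pinning lemma of Montanari (2008).

For the last term, write $(\sqrt{T_sf_1},\sqrt{T_sf_2})=\sqrt{F_s}(\cos\theta_s,\sin\theta_s)$, and let $s=t+2h$. We have $|\rho_s-\rho_t|=|\cos^2\theta_s-\cos^2\theta_t|\le|\sin(\theta_s-\theta_t)|$. Also, $\sqrt{F_s}\,|\sin(\theta_s-\theta_t)|$ is the distance from the vector at time $s$ to the line spanned by the vector at time $t$. By Lemma A.3 and (A.1), the last term of (B.1) is at most
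$$
\sum_{j=1}^2\big\|\sqrt{T_sf_j}-\sqrt{T_tf_j}\big\|_2^2\le12\cdot\frac\Lambda2\Big(\frac{2h}t\Big)^2\sqrt e\,p\le\frac{40h^2\Lambda p}{t^2}.
$$
Integration gives the upper bound in (ii).

### B.2 A family of examples

Let $\chi(u)=\exp\{-(u-2z)^2/2\}$. Its standard Gaussian mean is $2^{-1/2}e^{-z^2}$. Unless stated otherwise, we choose $z>0$ to make this mean equal to $p$, so that $z^2=\Lambda-\frac32\log2$.

Weighting the standard Gaussian law by $\chi$ gives $\mathcal N(z,1/2)$. By reversibility, $k_s=T_s\chi/\mathrm E\chi$ is the density of $\mathcal N(e^{-s}z,\sigma_s^2)$ relative to the standard Gaussian law:
$$
k_s(x)=\frac1{\sigma_s}\exp\Big\{\frac{x^2}2-\frac{(x-e^{-s}z)^2}{2\sigma_s^2}\Big\},\qquad\sigma_s^2=1-\frac{e^{-2s}}2\in[1/2,1]. \tag{B.2}
$$
Put $x_0=e^{-t-h}z$. Then $x_0\asymp\sqrt\Lambda$, and we may assume that $x_0$ is large.

### B.3 Lower bound in (i)

Take $N=\lceil e^{x_0^2/2}\rceil$, $f_1=p/2$ and $f_0=p/2+(2N)^{-1}\sum_j\chi(U_j)$. Then
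$$
r_0=\Big\{1+N^{-1}\sum_jk_{t+h}(X_j)\Big\}^{-1},\qquad r_1=\Big\{1+N^{-1}\sum_jk_t(W_j)\Big\}^{-1}.
$$
By symmetry, $\mathcal E_{\rm ratio}\ge\frac12\mathrm E[k_{t+h}(X_1)(r_1-r_0)^2]$. Under the weight $k_{t+h}(X_1)$, we have $X_1=x_0+y$ with $y\sim\mathcal N(0,\sigma_{t+h}^2)$. The other coordinates of $X$, and all of $D$, keep their laws. The event $\Omega=\{N^{-1}\sum_{j\ge2}k_t(W_j)\le2\}$ is independent of $(y,D_1)$ and has probability at least $1/2$ by Markov's inequality.

*Case 1: $hx_0^2\ge10$.* Restrict to $\Omega$, to $5/x_0\le y\le\min\{1,hx_0\}$ and to $-1\le D_1\le0$. This event has probability at least $c\min\{1,hx_0\}$. On it, (B.2) gives $k_{t+h}(X_1)/N\ge e^{9/2}/2$, so $r_0\le1/40$. Also $|W_1|\le x_0$, because $e^{-h}(1+h)\le1$. Hence $k_t(W_1)/N\le\sqrt2$ and $r_1\ge1/5$. It follows that $\mathcal E_{\rm ratio}\ge c\min\{1,hx_0\}$.

*Case 2: $hx_0^2<10$.* Restrict to $\Omega$ and to $0\le y\le1/x_0$, an event of probability at least $c/x_0$. For $|D_1|\le1$, both $W_1$ and $e^{-t}z$ equal $x_0+O(1/x_0)$. By (B.2), $k_t(W_1)/N$ is bounded above and below by positive constants, and $(\log k_t)'(W_1)\ge x_0/2$. Thus $\partial r_1/\partial D_1\le-c\sqrt h\,x_0$ on $[-1,1]$. Since $r_0$ does not depend on $D_1$, the mean of $(r_1-r_0)^2$ over $D_1$ is at least $chx_0^2$. It follows that $\mathcal E_{\rm ratio}\ge chx_0$.

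### B.4 Lower bound in (ii)

Take $N=1$, $f_0=\chi$ and $f_1(u)=\chi(u)I(u>z)$. This mechanism does not depend on $t$. With $\Phi$ the standard normal distribution function, the Gaussian posterior formula gives
$$
\rho_s(x)=\Phi\{\kappa_s(x-e^{-s}z)\},\qquad\kappa_s=e^{-s}\{(2-e^{-2s})(1-e^{-2s})\}^{-1/2}.
$$
Among cases, $X=x_0+y$ as above, and
$$
r_0=\Phi(\kappa_{t+h}y),\qquad r_1=\Phi\big\{\kappa_t\big(e^{-h}y-2x_0\sinh h+\sqrt{1-e^{-2h}}\,D\big)\big\}.
$$
Note that $\kappa_te^{-h}\ge\kappa_{t+h}$. On the event $\{-1\le y\le0,\ D\le-1\}$, which has probability at least $c$, we therefore have $r_0-r_1\ge c\min\{1,hx_0+\sqrt h\}$. Hence $\mathcal E_{\rm ratio}\ge c\min\{1,h+h^2\Lambda\}$ for every $t\in[t_0,t_1]$. ∎

## Appendix C: Proof of Theorem 3

Put $B=T_tf_2(W)$, $\overline B=T_{t+h}f_2(X)=\mathrm E[B\mid X]$ and $b=\mathrm EB=p(1-\phi)$. We may assume $b>0$.

*Part (i).* The first inequality is (1). When $B\le\overline B$, the difference rule is not truncated and its error is $\overline B-B$. Hence
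$$
\mathrm E|\widetilde\mu_{\rm diff}-\mu_{0,1}|\ge\mathrm E(\overline B-B)_+=\tfrac12\mathrm E|\overline B-B|=\tfrac12\int_0^\infty\Pr[I(\overline B>y)\ne I(B>y)]\,dy .
$$
Let $C_y=\{x:T_{t+h}f_2(x)>y\}$, and let $X^*$ be a conditionally independent copy of $X$ given $W$. By the triangle inequality and exchangeability, the integrand is at least $\Pr[X\in C_y,\ X^*\notin C_y]$.

The vectors $X$ and $X^*$ are standard Gaussian with correlation $e^{-2h}$. The theorem of Borell (1985) states that, among sets $C$ of given Gaussian measure, half-spaces minimize $\Pr[X\in C,\ X^*\notin C]$. Put $a=\sqrt{1-e^{-4h}}$ and write $X_1^*=e^{-2h}X_1+aZ$. For a half-space $\{x_1>\tau\}$ with $\tau>0$, the events $\tau<X_1\le\tau+a$ and $Z\le-1$ together force $X_1^*\le\tau$. Therefore
$$
\Pr[X_1^*\le\tau\mid X_1>\tau]\ge\Phi(-1)(1-e^{-\tau a}).
$$
For $y\ge y_0=b/(4\pi)$, Markov's inequality gives $\Pr[X\in C_y]\le4\pi$. With $\tau_0=\Phi^{-1}(1-4\pi)$, the integrand is thus at least $\Phi(-1)(1-e^{-\tau_0a})\Pr[X\in C_y]$. Finally,
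$$
\int_{y_0}^\infty\Pr[X\in C_y]\,dy=\mathrm E(\overline B-y_0)_+\ge\mathrm E[\overline B\,I(X\in\mathcal H)]-y_0\pi\ge b/4 .
$$
For $\pi\le1/16$ and $h\le1$, the quantity $\tau_0^2a^2$ is at least a universal multiple of $h\log(1/\pi)$. This proves (i).

*Part (ii).* For the lower bound, take $f_0=\chi$, $f_1=\chi/2$ and $\mathcal H=[x_0,\infty)$. By (B.2), part (i) applies with $\pi=e^{-x_0^2/2}$.

For the upper bound, write $F=\mu_{0,0}(X)\ge\overline B$. The absolute error of the rule is at most $\min\{F,|B-\overline B|\}$. Treating $B\le4F$ and $B>4F$ separately shows that its square, divided by $F$, is at most $9(\sqrt B-\sqrt{\overline B})^2$. Squared Hellinger distance is bounded by relative entropy, so
$$
p\,\mathcal E_{\rm diff}\le9\,\mathrm E[B\log(B/\overline B)]=9\{\eta(t)-\eta(t+h)\},\qquad\eta(s)=\mathrm E[T_sf_2\log(T_sf_2/b)].
$$
The function $\eta$ is nonnegative. It is convex because $-\eta'$ is the Fisher information, which decreases along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). Also $\eta(0)\le b\log(1/b)\le p\Lambda$. Hence $\eta(t)-\eta(t+h)\le hp\Lambda/t$, and $\mathcal E_{\rm diff}\le\min\{1,9h\Lambda/t\}$. ∎

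## Appendix D: Proofs of Theorem 4 and Remark 2

Let $\mathrm E^*$ denote expectation with weight $\mu_{0,0}(X)/p$.

*Part (i).* Let $M=\sup_{f_1}\mathcal E_\Gamma$. For $\theta\in[0,1]$, put $\gamma(\theta)=\Gamma(\mu_{1,0},\theta\mu_{1,0},\mu_{0,0})/\mu_{0,0}$. This random function does not depend on $f_1$. The mechanisms $(f_0,\theta f_0)$ give
$$
\mathrm E^*\int_0^1\{\gamma(\theta)-\theta\}^2d\theta\le M .
$$
Now fix $f_1$, with ratios $r_1$ and $r_0$. The mechanism $(f_0,(\theta f_0+f_1)/2)$ has ratios $\theta_s=(\theta+r_s)/2$, and
$$
(r_1-r_0)/2=\{\theta_1-\gamma(\theta_1)\}+\{\gamma(\theta_1)-\theta_0\}.
$$
Take mean squares under $\mathrm E^*\int_0^1d\theta$. The first term has mean square at most $2M$, by a change of variables, and the second at most $M$. By Minkowski's inequality, $\mathcal E_{\rm ratio}\le4(1+\sqrt2)^2M\le24M$.

*Part (ii).* Let $N=1$ and let $f_0$ be a multiple of $\chi$. Under $\mathrm E^*$, $X=x_0+y$ with $y=O_p(1)$. If $h\to0$ and $hx_0\to0$, then $W-X=o_p(1)$ and $W-e^{-t}z=y+o_p(1)$. By (B.2),
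$$
\log\frac{\mu_{1,0}(X)}{\mu_{0,0}(X)}=\frac{W^2-X^2}2+o_p(1)=-(1-e^{-h})x_0^2+x_0\sqrt{1-e^{-2h}}\,D+o_p(1). \tag{D.1}
$$
For $f_0=\chi$ in regime (3), this tends to $-\infty$, as stated in Section 2.4.

Now choose instead $z=h^{-1/2}$ and $f_0=p\chi/\mathrm E\chi$. Since $h\Lambda\to\infty$, we have $f_0\le1$ eventually, and $\mu_{0,0}(X)\to0$. By (D.1), $\mu_{1,0}/\mu_{0,0}$ converges in law to a nondegenerate lognormal variable.

The function $\Gamma_0$ is homogeneous of degree one. If it is not the ratio rule, there are $\theta\in(0,1)$, $d>0$ and a compact interval $\mathcal I\subset(0,\infty)$ of positive length such that $|\Gamma_0(m,\theta m,1)-\theta|\ge d$ for $m\in\mathcal I$. For $f_1=\theta f_0$, the limit inferior of $\mathcal E_\Gamma$ is then at least $d^2$ times the lognormal probability of $\mathcal I$. This contradicts $\sup\mathcal E_\Gamma\to0$. ∎

*Remark 2.* Take $N=2$, $f_1=\chi(U_1)/2$ and $f_0=\{\chi(U_1)+\chi(U_2)\}/2$, so that $\phi=1/2$. Let $X$ be standard Gaussian in the trial as well, and put $\delta^2=e^{-2t}(1-e^{-2h})$. In the trial, $U_j\sim\mathcal N(\delta D_j,1-\delta^2)$. The logit of the marginal risk ratio is therefore
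$$
\frac{4z\delta(D_1-D_2)-\delta^2(D_1^2-D_2^2)}{4-2\delta^2}.
$$
Its absolute value diverges in probability when $h\Lambda\to\infty$. In regime (3), $\phi_1\to1/2$ in mean square by (1) and (A.3). ∎

## Appendix E: Proof of Theorem 5 and related calculations

*Proof of Theorem 5.* The idea that an unbiased estimator controls the posterior under every prior appears in stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). We apply it with the law of the causes among cases as the prior.

Let $\nu_s$ be the law of $(U,X)$ in population $s$, weighted by $f_0(U)$ and normalized. Then $r_s(X)=\mathrm E_{\nu_s}[f_1(U)/f_0(U)\mid X]$ and $\mathcal E_{\rm ratio}=\mathrm E_{\nu_0}(r_1-r_0)^2$.

Put $\Delta=\ell(U)-\widehat\ell(X)$. Weighting by $f_0(U)$ does not change the law of $X$ given $U$. By (S3), therefore, $\mathrm E_{\nu_0}\Delta=0$ and $\log\mathrm E_{\nu_0}e^\Delta\le\sigma^2/2$. By (S1) and (S2), the density of $\nu_1(\cdot\mid X)$ relative to $\nu_0(\cdot\mid X)$ is $e^\Delta/\mathrm E_{\nu_0}[e^\Delta\mid X]$. Since $0\le f_1/f_0\le1$, Pinsker's inequality gives
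$$
\{r_1(X)-r_0(X)\}^2\le\tfrac12\big\{\log\mathrm E_{\nu_0}[e^\Delta\mid X]-\mathrm E_{\nu_0}[\Delta\mid X]\big\}.
$$
Taking expectations and applying Jensen's inequality yields $\mathcal E_{\rm ratio}\le\sigma^2/4$. ∎

*Verification of (4).* Let $I_i$ indicate that cause $i$ is measured, and let $X$ consist of these indicators and the measured values. The Horvitz–Thompson estimator $\widehat\ell=\sum_iI_i\ell_i(U_i)/\omega$ is unbiased. Given $U$, the terms $\ell_i(U_i)(1-I_i/\omega)$ are independent and centered. They are bounded by one in absolute value and have variances at most $c_i^2(1-\omega)/\omega$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives (4).

*Failure of the difference.* Let $U$ be standard Gaussian in the target population, let $\ell(u)=-\sigma u$, and let $X$ be $U$ plus standard Gaussian noise. Take $f_0=\chi$ and $f_1=\chi/2$. Given $X=x$ and $S=s$, the cause $U$ has law $\mathcal N\{(x-\sigma s)/2,1/2\}$, so
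$$
\mu_{s,0}(x)=\sqrt{2/3}\,\exp\big[-\{2z-(x-\sigma s)/2\}^2/3\big].
$$
Among target cases, $X=z+O_p(1)$, and hence $\log(\mu_{1,0}/\mu_{0,0})=-\sigma z/2+O_p(\sigma)$ as $\sigma\to0$. If also $\sigma z\to\infty$, then $\widetilde\mu_{\rm diff}/\mu_{0,0}\to1$ in probability among cases, whereas $r_0=1/2$. By bounded convergence, $\mathcal E_{\rm diff}\to1/4$.
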